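\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{statement}{Statement M}

\newcommand{\cc}[1]{\textnormal{\textsf{#1}}}
\newcommand{\PT}{\cc{P}}
\newcommand{\NP}{\cc{NP}}
\newcommand{\FPT}{\cc{FPT}}
\newcommand{\XP}{\cc{XP}}
\newcommand{\WO}{\cc{W[1]}}
\newcommand{\rw}{\cc{rw}}
\newcommand{\urw}{\cc{urw}}
\newcommand{\thr}{\cc{thr}}
\newcommand{\LA}{\textnormal{\textsc{lAXp}}}
\newcommand{\LC}{\textnormal{\textsc{lCXp}}}
\newcommand{\GA}{\textnormal{\textsc{gAXp}}}
\newcommand{\GC}{\textnormal{\textsc{gCXp}}}

\title{Explaining Boolean Circuits of Small Rank-Width:\\
a Corrected Meta-Theorem with an Elementary Proof}
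\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithmic meta-theorem of Ordyniak, Paesani, Rychlicki, and Szeider
asserts that four explanation problems are fixed-parameter tractable in the
rank-width of a Boolean circuit with a constant number of majority gates. We
set out to simplify its proof, and find that at full strength the statement is
equivalent to $\PT=\NP$. Three of the problems are \NP-hard at constant
rank-width with two majority gates, and \WO-hard with one. We prove all
remaining cases without any logic, by applying one short pruning lemma twice.
The same argument solves all four problems with any number of majority gates
once the largest threshold joins the parameter. This recovers the applications
to ensembles of decision trees, decision sets, and decision lists.
\end{abstract}

\section{Introduction}

Which features of an input are enough to fix the decision of a classifier, and
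which must change to reverse it? Many classifiers translate into Boolean
circuits, and the vote of an ensemble becomes a majority gate. An algorithm
that answers these questions for circuits therefore serves many models at
once. Ordyniak, Paesani, Rychlicki, and Szeider~\cite{OPRS24,OPRS25} base
their main tractability results on the following meta-theorem, whose terms are
defined in Sections~\ref{sec:prelim} and~\ref{sec:problems}.

\begin{statement}[{\cite[Theorem 4]{OPRS25}}]
For every constant $c$, the cardinality-minimal explanation problems \LA, \GA,
\LC, and \GC{} on circuits with at most $c$ majority gates are fixed-parameter
tractable parameterized by the rank-width of the circuit.
\end{statement}

Our goal was a simpler proof of Statement~M. \textbf{We do not prove it at full
strength, because it is false unless $\PT=\NP$.} Instead we settle it for every
problem and every $c$. Each case receives either an elementary proof or a
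hardness reduction.

The gap in the original proof lies in \cite[Proposition 3]{OPRS25}, which
attributes to Bergougnoux, Dreier, and Jaffke~\cite[Theorem 1.2]{BDJ23} an
algorithm for monadic second-order logic (MSO) with size measurements. The
logic of~\cite{BDJ23} extends only \emph{existential} MSO. In the formula
\textsf{GLOBAL} of~\cite{OPRS25}, the measurements that evaluate the majority
gates lie under a \emph{universal} set quantifier. This formula is used for
\LA, \GA, and \GC, exactly the three problems that turn out to be hard.

\subsection*{Our Approach}

We move up a decomposition of the circuit, combine partial solutions, and keep
only the cheapest among those that are interchangeable. Applied to truth values
of gates, this finds a nearest example of the other class. Applied again to
partial examples, with the first application deciding what is interchangeable,
it finds the other three types of explanation. Since we store actual partial
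solutions, there are no rules for composing table entries to define or verify.

\subsection*{Technical Contributions}

Theorem~\ref{th:meta} proves Statement~M for \LC{} with every $c$, and for all
four problems with $c=0$. It extends the latter case to arbitrarily many
majority gates with bounded thresholds. The proof consists of two short lemmas
and their application. It needs no formulas, model-checking theorems, or tree
automata, and its only external ingredient is an algorithm that finds the
decomposition. Theorems~\ref{th:two} and~\ref{th:one} rule out all other cases
under standard assumptions.

The rank-width of a directed graph is left undefined in~\cite{OPRS25}. We use
the directed notion of Kant\'e and Rao~\cite{KR13}. Theorem~\ref{th:undirected}
shows that if directions are ignored instead, then no case of Statement~M
holds unless $\FPT=\WO$.

\subsection*{Broader Impact}

The two corollaries about ensembles that~\cite{OPRS25} draws from Statement~M
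remain true (Corollary~\ref{cor:ens}), as does its consequence for
subset-minimal explanations. They belong to the programme, begun by Barcel\'o
et al.~\cite{BMPS20}, of comparing models by the complexity of explaining them.

The techniques below have a history. Capped neighbour counts across a cut come
from Bui-Xuan, Telle, and Vatshelle~\cite{BTV13}, and pruning to representative
partial solutions is also the strategy inside~\cite{BDJ23}. Our second
application is the classical subset construction, which Capelli and
Mengel~\cite{CM18} use to eliminate quantifiers in circuits of small width.
Razgon and Petke~\cite{RP13} study the compilation of circuits of small
clique-width. Theorem~\ref{th:meta}(2) could alternatively be obtained by
spelling out the thresholds in the formulas of~\cite{OPRS25} and invoking the
MSO optimisation theorem of Courcelle, Makowsky, and Rotics~\cite{CMR00}.

The work closest to our classification is that of Dreier, Ganian, and
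Hamm~\cite{DGH23}. They show that MSO queries with one size comparison per block
of universally quantified sets can be evaluated in \XP{} time on bounded
clique-width, and that two such comparisons give \NP-hardness on trees.
Theorem~\ref{th:meta}(3) borrows their idea of recording extreme counts, and
Theorem~\ref{th:two} shows that their obstruction already occurs in the
explanation problems.

Sections~\ref{sec:prelim} and~\ref{sec:problems} fix the terminology, and
Section~\ref{sec:overview} tabulates the results. The algorithms are in
Section~\ref{sec:alg} and the reductions in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parameterized Complexity}

We write $[i]=\{1,\dots,i\}$. A problem with input size $n$ and parameter $k$ is
in \FPT{} if it is solvable in time $f(k)n^{O(1)}$, and in \XP{} if it is
solvable in time $n^{f(k)}$, for a computable $f$. No \WO-hard problem is in
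\FPT{} unless $\FPT=\WO$; see~\cite{DF13}.

\subsection{Graphs and Rank-Width}

Let $D$ be a directed graph with vertex set $V$ and adjacency matrix $A$ over
$\mathrm{GF}(2)$. A \emph{decomposition} of $D$ is a rooted binary tree with
leaf set $V$. We identify each node with the set $X\subseteq V$ of leaves below
it. The \emph{width} of the decomposition is the maximum, over its nodes $X$, of
\[
  \operatorname{rank}A[X,V\setminus X]+\operatorname{rank}A[V\setminus X,X].
\]
The \emph{rank-width} $\rw(D)$, called bi-rank-width in~\cite{KR13}, is the
least width of a decomposition. Like the other directed variant
in~\cite{KR13}, it is equivalent as a parameter to directed clique-width. The
\emph{undirected rank-width} $\urw(D)$ is defined in the same way from
$\operatorname{rank}A'[X,V\setminus X]$, where $A'$ is the adjacency matrix of
the underlying undirected graph.

\begin{proposition}[{\cite[Theorem 4.12]{KR13}, based on~\cite{HO08}}]
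\label{pro:dec}
Computing a decomposition of width $\rw(D)$ of a given directed graph $D$ is
fixed-parameter tractable parameterized by $\rw(D)$.
\end{proposition}

The following standard bound is needed only for the applications and the
reductions.

\begin{lemma}\label{lem:forest}
If deleting $g$ vertices from the underlying graph of $D$ leaves a forest, then
$\rw(D)\le 2g+2$ and $\urw(D)\le g+1$.
\end{lemma}
\begin{proof}
Root the trees of the forest. Decompose the subtree at a vertex $v$ by starting
from $\{v\}$ and joining the recursively decomposed subtrees of its children
one at a time. In each set so formed, only $v$ can have a forest neighbour
outside the set. Then join the whole trees, and finally the deleted vertices,
one at a time. For every node, some $g+1$ vertices meet all arcs crossing its
cut. Hence each of the matrices in question has rank at most $g+1$.
\end{proof}

\subsection{Examples and Circuits}

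As in~\cite{OPRS25}, a \emph{Boolean circuit} (BC) is a directed acyclic graph
$D$ with a single sink $o$. Its vertices are input, AND-, OR-, NOT-, and
MAJ-gates. A MAJ-gate $v$ carries an integer threshold $t_v$ and is true when at
least $t_v$ of its in-neighbours are true. A \emph{$c$-BC} has at most $c$
MAJ-gates. We write $V$ for the set of gates and $n=|V|$.

An \emph{example} $e$ assigns $0$ or $1$ to every input, and its \emph{class}
$D(e)$ is the resulting value of $o$. The all-zero example is $e_0$. A
\emph{partial example} assigns some of the inputs, and its \emph{size} is their
number. It \emph{forces} $b$ if every example extending it has class $b$.

\section{Considered Problems and Parameters}\label{sec:problems}

The four types of explanation are as follows.
\begin{itemize}
\item A \emph{local abductive explanation} (\LA) for an example $e$ is a set
  $S$ of inputs such that the restriction of $e$ to $S$ forces $D(e)$.
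\item A \emph{local contrastive explanation} (\LC) for $e$ is a set $S$ of
  inputs such that some example of class $1-D(e)$ agrees with $e$ outside $S$.
\item A \emph{global abductive explanation} (\GA) for a class $b$ is a partial
  example that forces $b$.
\item A \emph{global contrastive explanation} (\GC) for $b$ is a partial
  example that forces $1-b$.
\end{itemize}
The abbreviations also name the \emph{cardinality-minimal} problems: given $D$,
the example or class, and a budget $K$, decide whether an explanation of size
at most $K$ exists. The \emph{subset-minimal} variants ask for an
inclusion-minimal explanation, if there is one. Besides $\rw$, $\urw$, and $K$,
we use the parameter $\thr$, the least positive integer that is at least every
threshold in $D$.

\section{Overview of Results}\label{sec:overview}

Table~\ref{tab:results} lists the results. Statement~M would require \FPT{}
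throughout the first three rows.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
MAJ-gates & parameter & \LA, \GA, \GC & \LC & result\\
\midrule
$0$ & $\rw$ & \FPT & \FPT & Thm~\ref{th:meta}\\
$1$ & $\rw$ & \WO-hard, in \XP & \FPT & Thms~\ref{th:meta}, \ref{th:one}\\
constant $c\ge2$ & $\rw$ & \NP-hard for $\rw\le6$ & \FPT
  & Thms~\ref{th:meta}, \ref{th:two}\\
any number & $\rw+\thr$ & \FPT & \FPT & Thm~\ref{th:meta}\\
$0$ & $\urw$ & \cc{co-W[1]}-hard & \WO-hard & Thm~\ref{th:undirected}\\
\bottomrule
\end{tabular}
\caption{Complexity of cardinality-minimal explanations for circuits.}
\label{tab:results}
\end{table}

\section{Algorithmic Results}\label{sec:alg}

We first prove the corrected meta-theorem and then apply it to ensembles.

\subsection{A Corrected Meta-Theorem for Boolean Circuits}

Fix a circuit $D$ and a decomposition of width $r=\rw(D)$, computed by
Proposition~\ref{pro:dec}.

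Let $\Sigma$ be $\{0,1\}$ or $\{0,1,*\}$, and let $L\subseteq\Sigma^V$. A
\emph{key} for $L$ consists of a function $\kappa_X$ on $\Sigma^X$ for every
node $X$, such that for $\alpha\in\Sigma^X$ and $\beta\in\Sigma^{V\setminus X}$,
whether $\alpha\cup\beta\in L$ depends only on $\kappa_X(\alpha)$ and $\beta$.

Suppose that every gate has a \emph{list} of allowed symbols, each with cost
$0$ or $1$. A map $\alpha\in\Sigma^X$ is \emph{allowed} if it obeys the lists,
and its cost is the sum of the costs of its symbols. A set $R_X$ of allowed maps
on $X$ is \emph{representative} if, whenever $\alpha\cup\beta\in L$ for an
allowed $\alpha\in\Sigma^X$ and an arbitrary $\beta\in\Sigma^{V\setminus X}$,
some $\alpha'\in R_X$ costs no more than $\alpha$ and has
$\alpha'\cup\beta\in L$. In particular, $R_V$ contains a cheapest allowed member
of $L$, if there is one.

\begin{lemma}\label{lem:prune}
Given a key for $L$ with at most $N$ values at each node, we can compute
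representative sets for all nodes in $(nN)^{O(1)}$ steps, counting an
evaluation or comparison of keys as one step.
\end{lemma}
\begin{proof}
At a leaf, keep all allowed maps. At a node $X$ with children $Y$ and $Z$, form
all unions of a member of $R_Y$ and a member of $R_Z$, and keep one cheapest
union for each value of $\kappa_X$. At most $N$ maps are kept, which gives the
time bound.

Let $\alpha\cup\beta\in L$ with $\alpha$ allowed. By induction, we can replace
$\alpha|_Y$ by a member of $R_Y$, and then $\alpha|_Z$ by a member of $R_Z$.
Finally, replace their union by the kept map with the same key. None of the
three replacements leaves $L$ or increases the cost.
\end{proof}

A non-input gate is \emph{correct} under $\gamma\in\{0,1\}^V$ if its value is
the one it computes from the values of its in-neighbours. Let $L_b$ be the set
of all $\gamma$ with $\gamma(o)=b$ under which every non-input gate is correct.
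As $D$ is acyclic, restriction to the inputs is a bijection from $L_b$ to the
examples of class $b$.

We now define a key for $L_b$. Fix an integer $t\ge1$. Call a MAJ-gate
\emph{heavy} if its threshold exceeds $t$, and call every other non-input gate
\emph{light}. Let $h$ be the number of heavy gates. The \emph{tally} of a set of
gates with given values is the pair formed by its number of zeros and its number
of ones, each capped at $t$. Tallies of disjoint sets add, again with cap $t$.
The value that a light gate computes depends only on the tally of its
in-neighbours.

Partition a node $X$ into classes $C_1,\dots,C_p$ of gates that have the same
in-neighbours and the same out-neighbours outside $X$. A binary matrix of rank
$s$ has at most $2^s$ distinct rows and at most $2^s$ distinct columns, so
$p\le2^r$. Thus there are at most $q=(t+1)^{2^{r+1}}$ tuples of $p$ tallies. The
\emph{signature} $\sigma_X(\alpha)$ of $\alpha\in\{0,1\}^X$ records:
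\begin{itemize}
\item[(S1)] the tallies of $C_1,\dots,C_p$;
\item[(S2)] the set of all tuples $(\theta_1,\dots,\theta_p)$ of tallies such
  that, for every $j$, every light gate in $C_j$ is correct when $\theta_j$ is
  added to the tally of its in-neighbours in $X$;
\item[(S3)] the values of the heavy gates in $X$, and of $o$ if $o\in X$;
\item[(S4)] for every heavy gate of $D$, the number of its true in-neighbours
  in $X$.
\end{itemize}

\begin{lemma}\label{lem:sig}
The signature is a key for both $L_0$ and $L_1$. It is computable in time
$(qn)^{O(1)}$ and takes at most $N=q\,2^{q+h+1}n^h$ values at each node.
\end{lemma}
\begin{proof}
The four entries take at most $q$, $2^q$, $2^{h+1}$, and $n^h$ values, and (S2)
is computed by trying all tuples. It remains to decide whether
$\alpha\cup\beta\in L_b$ from $\sigma_X(\alpha)$ and $\beta$.

For a light gate outside $X$, its in-neighbours in $X$ form a union of classes,
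so (S1) and $\beta$ determine whether it is correct. The gates of $C_j$ share
their in-neighbours outside $X$; let $\theta_j$ be the tally of these under
$\beta$. All light gates in $X$ are correct exactly when
$(\theta_1,\dots,\theta_p)$ belongs to (S2). Finally, (S3), (S4), and $\beta$
give the value of $o$, as well as the value and the number of true
in-neighbours of every heavy gate.
\end{proof}

\begin{theorem}\label{th:meta}
The following hold.
\begin{enumerate}[(1)]
\item For every constant $c$, \LC{} on $c$-BCs is fixed-parameter tractable
  parameterized by $\rw$. So are the subset-minimal variants of all four
  problems.
\item \LA, \GA, \LC, and \GC{} on arbitrary BCs are fixed-parameter tractable
  parameterized by $\rw+\thr$, and hence by $\rw$ on $0$-BCs.
\item All four problems on $1$-BCs are in \XP{} parameterized by $\rw$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1) and (3), take $t=1$, so that $h\le c$ and $h\le1$, respectively. For
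(2), take $t=\thr$, so that $h=0$. In each case, Lemma~\ref{lem:prune} with the
key of Lemma~\ref{lem:sig} runs in fpt-time.

\emph{First application: values of gates.} For \LC, let $b=D(e)$, allow both
values at every gate, and charge $1$ exactly when an input differs from $e$. A
cheapest member of $L_{1-b}$ gives a smallest explanation. We find one, or learn
that there is none, by checking the members of $R_V$.

Similarly, we can test whether a partial example $\tau$ forces a class $b$:
restrict the list of each assigned input $v$ to $\{\tau(v)\}$, and check that
$L_{1-b}$ has no allowed member. For the subset-minimal variants of \LA, \GA,
and \GC, let $b$ be the class to be forced. Start from $e$ in the local case. In
the global cases, start from the example given by any member of $L_b$; if
$L_b=\emptyset$, there is no explanation. Then unassign each input in turn,
provided that $b$ stays forced. Forcing is preserved under extension, so the
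result is minimal. A smallest \LC{} is also minimal. This proves (1), and the
claims about \LC{} in (2) and (3).

\emph{Second application: partial examples.} Again let $b$ be the class to be
forced. Read $*$ as ``unassigned'', and let $F$ be the set of all maps in
$\{0,1,*\}^V$ that no member of $L_{1-b}$ extends. Give each non-input gate the
list $\{*\}$. Give each input $v$ the list $\{e(v),*\}$ in the local case and
$\{0,1,*\}$ in the global cases. Charge $1$ for every symbol other than $*$. The
allowed members of $F$ are then the explanations, and cost equals size. We have
just seen how to test them, so by Lemma~\ref{lem:prune} we only need a key
for~$F$.

Given $\pi\in\{0,1,*\}^X$, run the first application for $L_{1-b}$, with zero
costs and a fixed rule for ties, using the list $\{\pi(v)\}$ where $\pi$ assigns
$v$ and $\{0,1\}$ elsewhere. Let $R_X(\pi)$ be the set obtained at $X$, and put
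\[
  \kappa_X(\pi)=\{\sigma_X(\alpha) : \alpha\in R_X(\pi)\}.
\]
Since $R_X(\pi)$ is representative, every $\rho\in\{0,1,*\}^{V\setminus X}$
satisfies
\begin{equation}\label{eq:witness}
  \pi\cup\rho\notin F
  \iff
  \alpha\cup\beta\in L_{1-b}
  \text{ for some }\alpha\in R_X(\pi)
  \text{ and some }\beta\in\{0,1\}^{V\setminus X}\text{ extending }\rho.
\end{equation}
By Lemma~\ref{lem:sig}, the right-hand side depends only on $\kappa_X(\pi)$ and
$\rho$. So $\kappa$ is a key for $F$, computable in fpt-time, with at most $2^N$
values. If $h=0$, then $N$ depends only on $r$ and $t$. This proves~(2).

For (3), we may assume that $h=1$. Among the signatures in $\kappa_X(\pi)$ that
agree on (S1)--(S3), keep only those with the least and the greatest count
(S4). Once $\beta$ and (S1)--(S3) are fixed, the only condition on this count is
the correctness of the heavy gate, which is a single inequality. A witness
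$\alpha$ in~\eqref{eq:witness} can therefore be exchanged for one whose
signature was kept. The reduced set is thus still a key, and it takes at most
$(n^2+1)^{q2^{q+2}}$ values.
\end{proof}

\subsection{DTs, DSs, DLs and their Ensembles}

The threshold of a vote is at most the number of voters. Hence
Theorem~\ref{th:meta}(2) suffices for Corollaries~7 and~15 of~\cite{OPRS25},
which we restate together. Tied votes go to a fixed class.

\begin{corollary}\label{cor:ens}
Consider majority ensembles of $s$ models, each a decision set or decision list
with at most $m$ terms, or a decision tree in which one of the two classes
labels at most $m$ leaves. All four problems are fixed-parameter tractable
parameterized by $s+m$.
\end{corollary}
\begin{proof}
Each model is equivalent to a decision list with at most $m+1$ rules. For a
tree, take one rule for each leaf of the rarer class, followed by a default
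rule. Create an input and its negation for every feature, and an AND-gate for
every non-empty term. Constants are obtained as $x\vee\neg x$ and
$x\wedge\neg x$. A rule with term $T$, followed by rules computing $y$, computes
$T\vee y$ if its class is $1$ and $\neg T\wedge y$ otherwise. Feed the $s$
results into a MAJ-gate with threshold at most $s$. Discard all gates with no
path to it; discarded features occur in no smallest explanation. Only $O(s(m+1))$
gates are not literals, and deleting them leaves a forest. Now apply
Lemma~\ref{lem:forest} and Theorem~\ref{th:meta}(2).
\end{proof}

\section{Hardness Results}\label{sec:hard}

We now show that the cases missing from Theorem~\ref{th:meta} are hard. We
reduce from \textsc{Vertex Cover}, which is \NP-hard~\cite{Karp72}, and from
\textsc{Multicoloured Clique}. The latter asks whether a graph $G$, partitioned
into independent sets $V_1,\dots,V_k$, has a $k$-clique, and is \WO-hard
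parameterized by $k$~\cite{FHRV09}. For its instances we assume that $k\ge3$,
that $V(G)=[\nu]$, and that the set $E_{ij}$ of edges between $V_i$ and $V_j$ is
non-empty for all $i\neq j$.

\subsection{A Common Framework}

Fix a budget $K$. A \emph{switch} is an OR-gate over $K+1$ AND-gates, each with
$K+1$ fresh inputs of its own. This is the familiar device of replicating inputs
beyond the budget. A partial example of size at most $K$ leaves an unassigned
input in each of these AND-gates, and leaves one of them entirely unassigned. It
can therefore be extended so that the switches take any values we choose. Under
$e_0$, all switches are false.

To \emph{wire} a gate $a$ into a MAJ-gate \emph{with weight} $w$, we add $w$ new
OR-gates, each with $a$ as its only in-neighbour and the MAJ-gate as its only
out-neighbour. All our weights are polynomially bounded.

Let $\mathcal S$ be a family of subsets of a set $U$, and let $D$ be a circuit
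whose inputs include $x_u$ for each $u\in U$. We say that $D$ \emph{encodes}
$\mathcal S$ if $D(e_0)=0$ and:
\begin{itemize}
\item[(E1)] for every $S\in\mathcal S$, setting $x_u=0$ for all $u\in S$
  forces~$0$;
\item[(E2)] if a partial example $\tau$ of size at most $K$ forces $0$, then
  $S_\tau=\{u : \tau\text{ assigns }x_u\}$ belongs to $\mathcal S$.
\end{itemize}

\begin{lemma}\label{lem:encode}
If $D$ encodes $\mathcal S$, then each of the instances $(D,e_0,K)$ of \LA,
$(D,0,K)$ of \GA, and $(D,1,K)$ of \GC{} is positive if and only if
$\mathcal S$ has a member of size at most $K$.
\end{lemma}
\begin{proof}
All three ask for a partial example of size at most $K$ that forces $0$, and
the first requires it to use only zeros. By (E1), a member of size at most $K$
gives such a partial example using only zeros. The converse follows from (E2).
\end{proof}

\subsection{Circuits with Two Majority Gates}

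Two thresholds can test a sum for equality. One such test can recognise the
edges of an arbitrary graph, although the graph does not appear in the wiring.

\begin{theorem}\label{th:two}
\LA, \GA, and \GC{} are \NP-hard on $2$-BCs that become forests when their two
MAJ-gates are deleted. These circuits have $\rw\le6$ and $\urw\le3$.
\end{theorem}
\begin{proof}
Let $(G,K)$ be an instance of \textsc{Vertex Cover} with no isolated vertices
and with edges $u_1v_1,\dots,u_mv_m$, where $m\ge1$. Put $B=3m+1$. Create an
input $x_v$ for every vertex $v$, and MAJ-gates $g$ and $g'$ with thresholds
$2B$ and $2B+1$. For every $i\in[m]$, create switches $z_i,z_i'$ and the gates
\[
  a_i=x_{u_i}\wedge z_i \quad\text{with weight } B+i,
  \qquad
  a_i'=x_{v_i}\wedge z_i' \quad\text{with weight } B-i,
\]
wired into both $g$ and $g'$. The output is $g\wedge\neg g'$. Deleting $g$ and
$g'$ leaves one tree for each vertex of $G$ and a single edge at the output.
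Lemma~\ref{lem:forest} gives the bounds on the widths.

The output is true exactly when the true gates among the $a_i$ and $a_i'$ have
total weight $2B$. One such gate weighs at most $B+m<2B$, and three weigh at
least $3(B-m)>2B$. Two weigh $2B$ only if they are $a_i$ and $a_i'$ for the same
$i$. So the output is true if and only if the true gates among them are
precisely $a_i$ and $a_i'$ for some $i$. In particular, $D(e_0)=0$.

We check that $D$ encodes the vertex covers of $G$. Setting the inputs of a
vertex cover to $0$ falsifies $a_i$ or $a_i'$ for every $i$, which gives (E1).
For (E2), let $\tau$ have size at most $K$, and suppose that $S_\tau$ misses the
edge $u_iv_i$. Extend $\tau$ so that $x_{u_i}=x_{v_i}=1$ and $z_i,z_i'$ are the
only true switches. The output is then true, so $\tau$ does not force $0$.
Lemma~\ref{lem:encode} completes the proof.
\end{proof}

\begin{corollary}
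Statement~M holds if and only if $\PT=\NP$, whether rank-width is read as $\rw$
or as $\urw$.
\end{corollary}
\begin{proof}
Statement~M would solve the instances of Theorem~\ref{th:two} in polynomial
time. Conversely, all four problems lie in $\Sigma_2^p$, which equals \PT{} if
$\PT=\NP$.
\end{proof}

\subsection{Circuits with One Majority Gate}

A single threshold tests only an inequality, but switches can select which of
several inequalities is tested.

\begin{theorem}\label{th:one}
\LA, \GA, and \GC{} on $1$-BCs are \WO-hard parameterized by $\rw+\urw+K$, even
if the MAJ-gate is the output.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Multicoloured Clique} with edge set $E$, and put
$K=\binom k2$. We first describe cliques by inequalities, following the
standard strategy of selecting edges and comparing their ends~\cite{FHRV09}. A
\emph{constraint} is a pair $(w,\ell)$ of a weight function
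$w:E\to\mathbb Z_{\ge0}$ and a positive integer. A set $S\subseteq E$
\emph{satisfies} it if $w(S)=\sum_{f\in S}w(f)\ge\ell$. Write $f_i$ for the end
of the edge $f$ in $V_i$. We use the following constraints, in which
unspecified weights are $0$.
\begin{itemize}
\item For all $i<j$: $w(f)=1$ on $E_{ij}$, and $\ell=1$.
\item For every ordered triple $(i,j,j')$ of distinct colours: $w(f)=f_i$ on
  $E_{ij}$, $w(f)=\nu-f_i$ on $E_{ij'}$, and $\ell=\nu$.
\end{itemize}
A set of at most $K$ edges satisfies the first group exactly when it has one
edge from each $E_{ij}$. For its edges $f\in E_{ij}$ and $f'\in E_{ij'}$, the
constraints for $(i,j,j')$ and $(i,j',j)$ then say that $f_i=f'_i$. Hence some
set of at most $K$ edges satisfies all constraints if and only if $G$ has a
$k$-clique.

Number the constraints $(w_1,\ell_1),\dots,(w_d,\ell_d)$, where $d\le k^3$.
Create an input $x_f$ for every edge. For every $p\in[d]$, create a switch
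$z_p$, its negation, and the gate
$s_p=z_p\wedge\bigwedge_{p'\neq p}\neg z_{p'}$. The output $o$ is a MAJ-gate
with threshold $T=1+\max_p w_p(E)$. Wire each $s_p$ into $o$ with the positive
weight $T-1-w_p(E)+\ell_p$. Whenever $w_p(f)>0$, wire a new gate
$x_f\wedge s_p$ into $o$ with weight $w_p(f)$. Deleting $o$ and the $3d$ gates
$z_p,\neg z_p,s_p$ leaves a forest, so both widths are $O(k^3)$ by
Lemma~\ref{lem:forest}.

Consider an example, and let $Z=\{f : x_f=0\}$. At most one $s_p$ is true. If
none is, then $o$ has no true in-neighbour. If $s_p$ is, then $o$ has
$T-1+\ell_p-w_p(Z)$ true in-neighbours. So the output is true if and only if
exactly one switch $z_p$ is true and $Z$ violates the $p$-th constraint. In
particular, $D(e_0)=0$.

We check that $D$ encodes the sets that satisfy all constraints. This family is
closed under supersets, which gives (E1). For (E2), let $\tau$ have size at most
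$K$, and suppose that $S_\tau$ violates the $p$-th constraint. Extend $\tau$ so
that $x_f=1$ for all $f\notin S_\tau$ and $z_p$ is the only true switch. Then
$Z\subseteq S_\tau$ also violates that constraint, and the output is true.
Lemma~\ref{lem:encode} completes the proof.
\end{proof}

\subsection{Circuits of Small Undirected Rank-Width}

Finally, we justify reading rank-width as $\rw$. As in~\cite{OPRS25}, we use the
fact that each explanation problem can detect whether a model is constant.

\begin{theorem}\label{th:undirected}
On $0$-BCs parameterized by $\urw$, \LC{} is \WO-hard, and \LA, \GA, and \GC{}
are \cc{co-W[1]}-hard.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Multicoloured Clique}. Create an input $y$ and an
input $x_f$ for every edge $f$, and call $f$ \emph{selected} if $x_f=1$. For each
end $v$ of $f$, create OR-gates $a_{f,v}$ and $a'_{f,v}$ with arcs from $x_f$ and
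from $y$, respectively. For each colour $i$, arrange the gates with $v\in V_i$ in
a \emph{chain} by increasing $v$, with primed gates first among those with the
same $v$. Add an arc from every gate of a chain to every later one. Put
\[
  g_f=x_f\wedge\neg a'_{f,u}\wedge\neg a'_{f,v}\quad\text{for }f=uv,
  \qquad
  o=\bigwedge_{i<j}\ \bigvee_{f\in E_{ij}}g_f,
\]
and discard all gates with no path to $o$, which changes no remaining value.

If $y=1$, then every $g_f$ is false. If $y=0$ and $v\in V_i$, then $a'_{f,v}$ is
true exactly when some selected edge has an end in $V_i$ smaller than $v$.
Suppose that $o$ is true, and let $v_i$ be the least end of a selected edge in
$V_i$. A true $g_f$ with $f\in E_{ij}$ has $f=v_iv_j$, so $v_1,\dots,v_k$ form a
clique. Conversely, setting $y=0$ and selecting exactly the edges of a
$k$-clique makes $o$ true. Since $D(e_0)=0$, the example $e_0$ has an \LC{} (of
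size at most $n$) if and only if $G$ has a $k$-clique. The empty partial example
forces $0$ if and only if $G$ has none, which handles the other three problems
with budget~$0$.

To bound $\urw$, order the gates as follows. First come $y$, $o$, and the
$\binom k2$ in-neighbours of $o$. Then comes, for each edge $f$, the block of its
at most eight gates: $x_f$, $g_f$, four OR-gates, and two NOT-gates. Use the
decomposition whose inner nodes are the prefixes of this order. A prefix splits
at most one block. Remove from its cut matrix the at most $\binom k2+10$ rows and
columns of that block and of the initial gates. The remaining non-zero entries
form at most $k$ all-ones submatrices, one for each chain. Hence
$\urw(D)\le\binom k2+k+10$.
\end{proof}

\section{Conclusion}

Assuming $\FPT\neq\WO$, Statement~M holds for directed rank-width exactly when
$c=0$ or the problem is \LC. The obstacle in the other cases is a large
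threshold that must be checked against all extensions of a partial example.
Bounding the thresholds removes it, however many majority gates there are, and
the ensembles that motivated the statement satisfy such a bound.

We chose the keys for brevity, and the running time in
Theorem~\ref{th:meta}(2) is a tower of constant height in the parameter. We have
not determined the best possible dependence.

\end{document}
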